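# Unique Column-Wise Orthogonal Canonical Polyadic Decompositions Cannot Be Computed in Worst-Case Polynomial Time Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a three-way tensor has a unique CP decomposition with one semi-unitary factor, it can be decomposed by repeatedly finding a rank-1 matrix in the span of its slices and deflating. Alternating projections find such a matrix from a good starting point. We prove that, unless NP = RP, no polynomial-time algorithm finds one for every such tensor. This holds even when the conditioning is polynomially bounded and only inverse polynomial accuracy is required. The same construction shows that testing the uniqueness of a given column-wise orthogonal decomposition is coNP-hard. Without a uniqueness assumption, we show that deciding whether such a decomposition exists is complete for the existential theory of the reals, as is deciding the exact separability of a bipartite quantum state.

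*Keywords:* column-wise orthogonal tensor, CP decomposition, alternating projection, uniqueness, computational complexity.

## 1. Introduction

Alternating projections look for a common point of two closed sets $\mathcal M$ and $\mathcal N$ by iterating

$$\mathbf x^{(k+1)}=\pi_{\mathcal M}\pi_{\mathcal N}(\mathbf x^{(k)}).\tag{1}$$

For nonconvex sets, the usual guarantees are local. They cover transversal manifolds [1], non-tangential manifolds [2] and subanalytic sets with some regularity [3].

In [4], da Silva, Comon and de Almeida apply (1) to the canonical polyadic (CP) decomposition of a tensor with one semi-unitary factor. There, $\mathcal M$ is the span of the slices and $\mathcal N$ consists of rank-1 matrices. If the decomposition is essentially unique, every nonzero common point yields one term, which can be subtracted thanks to orthogonality. Their algorithm, CAPD, has no guarantee of reaching such a point [4, Remark 1]. This raises the question whether orthogonality and uniqueness make the decomposition tractable, by (1) or by any other method.

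Several results suggest that they might. With two factors of full column rank, a unique decomposition is obtained from an eigenvalue problem [5]. With one such factor, algebraic algorithms work under various sufficient conditions for uniqueness [6, 7], and orthogonality permits weaker uniqueness conditions [8]. Recently, Kruskal's uniqueness condition was also shown to give a polynomial-time algorithm [9].

The known hardness results leave the question open. Tensor rank is NP-hard [10], and over the reals it is complete for the class $\exists\mathbb R$ of problems reducible to the real solvability of polynomial systems [11, 12]. These results impose no orthogonality. Best rank-1 and best orthogonal approximation are NP-hard [13, 14], but their inputs need not fit the model exactly. The closest result is the NP-hardness of quantum separability, under Turing reductions [15, 16]. It amounts to column-wise orthogonal decomposition with an unrestricted number of terms and no uniqueness.

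We prove the following worst-case results.

- Unless NP = RP, no randomized polynomial-time algorithm finds even one term to inverse polynomial accuracy. This holds for tensors promised to have an essentially unique decomposition, an orthogonal factor and polynomially bounded conditioning (Theorem 4.6).
- Deciding whether a given column-wise orthogonal decomposition is unique is coNP-hard (Corollary 4.7).
- Deciding whether a rational tensor has a column-wise orthogonal decomposition is $\exists\mathbb R$-complete, and so is exact bipartite separability (Theorem 4.8).

The difficulty in the first result is that the tensor must be written down without knowing the solution it hides. Yet its slices must span exactly the space spanned by the hidden rank-1 matrices, and this space may contain no others. We first build a tensor with exponentially many column-wise orthogonal decompositions, which account for all the rank-1 matrices in its slice space. We then remove every term of every unwanted decomposition. The second step uses the link between decompositions and commuting matrices, which goes back to Strassen [17]; see also [18].

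Section 2 recalls the decomposition and defines conditioning. The tensors are constructed in Section 3 and analysed in Section 4. Section 5 shows that uniqueness alone does not exclude tangential intersections, and Section 6 concludes.

*Notation:* $\mathbb K$ is $\mathbb R$ or $\mathbb C$. The symbols $\otimes$, $\boxtimes$, $\odot$ and $\ast$ denote the tensor, Kronecker, Khatri-Rao and entrywise products. Norms and distances are Euclidean. When $w$ is a power of two, $\mathbf h_1,\dots,\mathbf h_w\in\{\pm1\}^w$ are the mutually orthogonal columns of the Sylvester-Hadamard matrix.

## 2. Column-wise orthogonal tensor decomposition

A decomposition $\mathcal T=\sum_r\mathbf a_r\otimes\mathbf b_r\otimes\mathbf c_r$ into nonzero terms is *column-wise orthogonal* if the $\mathbf a_r$ are mutually orthogonal. After rescaling, the factor $\mathbf A$ is then semi-unitary.

Let $\mathcal T\in\mathbb K^{R\times J\times K}$ have linearly independent slices $\mathbf T_1,\dots,\mathbf T_R\in\mathbb K^{J\times K}$. We identify $\mathcal T$ with its *slice map* $\mathbf M(\mathbf a)=\sum_i a_i\mathbf T_i$. Let $\mathcal M$ be the image of this map, let $\mathcal N$ be the set of complex matrices of rank at most one, and put

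$$\mathcal Z=\{\mathbf a\in\mathbb C^R:\mathbf M(\mathbf a)\in\mathcal N\}.$$

Every decomposition of $\mathcal T$ has at least $R$ terms. If it has exactly $R$, then $\mathbf A$ is invertible and $\mathbf M(\mathbf a)=\sum_r(\mathbf a_r^{\mathsf T}\mathbf a)\mathbf b_r\mathbf c_r^{\mathsf T}$, so the columns of $\mathbf A^{-\mathsf T}$ lie in $\mathcal Z$. Conversely, every basis contained in $\mathcal Z$ arises from a decomposition in this way. Moreover, $\mathbf A$ has orthogonal columns if and only if $\mathbf A^{-\mathsf T}$ does. This gives two facts, the second of which is the criterion of [19].

**(F1)** The column-wise orthogonal decompositions over $\mathbb K$ correspond, up to order and scaling, to the orthogonal bases of $\mathbb K^R$ contained in $\mathcal Z$.

**(F2)** If $\mathcal T$ has rank $R$, its CP decomposition is essentially unique over $\mathbb C$ if and only if $\mathcal Z$ consists of exactly $R$ lines.

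We say that $\mathcal T$ is *$\kappa$-conditioned* if, for all $\mathbf a\in\mathbb C^R$,

$$\|\mathbf a\|\le\|\mathbf M(\mathbf a)\|\le R^\kappa\|\mathbf a\|,\qquad \operatorname{dist}(\mathbf a,\mathcal Z)\le R^\kappa\operatorname{dist}(\mathbf M(\mathbf a),\mathcal N).\tag{2}$$

When $\mathbf A$ is unitary, the first condition places the singular values of $\mathbf C\odot\mathbf B$ in $[1,R^\kappa]$. The second is a global error bound.

If $\mathcal Z$ is a finite union of lines, (2) also controls the angle between $\mathcal M$ and $\mathcal N$. Let $\mathbf X=\mathbf M(\mathbf a)$ have rank one and let $\mathbf Y=\mathbf M(\mathbf a')$. Applying (2) to $\mathbf a+t\mathbf a'$ and letting $t\to0$ gives

$$\operatorname{dist}(\mathbf Y,\mathbb C\mathbf X)\le R^{2\kappa}\operatorname{dist}(\mathbf Y,T_{\mathcal N}(\mathbf X)),$$

where $T_{\mathcal N}(\mathbf X)$ is the tangent space. The intersection is therefore non-tangential in the sense of [2], with an angle whose sine is at least $R^{-2\kappa}$.

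## 3. Construction of the tensors

The input is a Boolean circuit $\Phi$ made of AND and NOT gates.

### 3.1. Sign equations

Attach a 0/1 variable to each wire. For a gate $\gamma=\alpha\wedge\beta$, introduce three more 0/1 variables and impose

$$\gamma+\delta_1=\alpha,\qquad\gamma+\delta_2=\beta,\qquad\delta_1+\delta_2+\delta_3=1.$$

For given $\alpha,\beta$ these equations have exactly one solution, and it satisfies $\gamma=\alpha\wedge\beta$. A NOT gate gives $\alpha+\gamma=1$, and the output is set to 1.

Now replace each variable $\alpha$ by $(z_0+z_\alpha)/2$ and the constant 1 by $z_0$. Add variables constrained to equal $z_0$ until the number $q$ of variables is a power of two, with $q\ge4$. After doubling the two-term equations, we have $O(q)$ equations of the form

$$\theta_1z_{x_1}+\theta_2z_{x_2}+\theta_3z_{x_3}+\theta_4z_{x_4}=0,\qquad\theta_j\in\{\pm1\}.\tag{3}$$

Their solutions in $\{\pm1\}^q$ come in pairs $\pm\mathbf z$, with one pair for each satisfying assignment of $\Phi$. We index the variables by the field $\mathbb F$ with $q$ elements.

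### 3.2. The base tensor

Let $G=\mathbb F^4\times\mathbb F^2$, viewed as an additive group. Its characters take values in $\{\pm1\}$. We call the $\mathbb F^4$-component of an element its *head*. Put

$$g_x=(0,(x,x^3))\quad(x\in\mathbb F),\qquad D=\{g_x+g_{x'}:x\ne x'\}.$$

The $g_x$ form a classical set with distinct pairwise sums [20].

For $y\ne0$, the additive map $x\mapsto yx^2+y^2x$ has kernel $\{0,y\}$, so its image $\Lambda_y$ has index two in $\mathbb F$. Define the following subgroups of order $q$ in $\mathbb F^2$:

$$U_0=\{0\}\times\mathbb F,\qquad U_y=\big(\{0\}\times\Lambda_y\big)\cup\big(\{y\}\times(\mathbb F\setminus(y^3+\Lambda_y))\big).$$

For $v\in\mathbb F^4$, let $Q(v)=v_1v_2+v_3v_4$. Set $S_v=U_y$ if $v=(y,0,0,0)$, and $S_v=\{Q(v)\}\times\mathbb F$ otherwise. Finally, let

$$S=\{(v,h)\in G:h\in S_v\}.$$

For $\mathbf a=(\mathbf a^0,\mathbf a^1)\in\mathbb C^G\times\mathbb C^G$, let $\mathbf M_0(\mathbf a)$ be the symmetric matrix indexed by $S\sqcup\mathbb F$ with entries

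$$\mathbf M_0(\mathbf a)_{s,s'}=a^0_{s+s'},\qquad \mathbf M_0(\mathbf a)_{s,x}=a^1_{s+g_x},\qquad \mathbf M_0(\mathbf a)_{x,x'}=a^0_{g_x+g_{x'}}.\tag{4}$$

All its diagonal entries equal $a^0_0$.

### 3.3. Lifting

Let $\mathbf M:\mathbb C^R\to\mathbb C^{J\times K}$ be a slice map. Let $\mathbf N_1(\mathbf b),\dots,\mathbf N_w(\mathbf b)$ be symmetric $L\times L$ matrices depending linearly on $\mathbf b\in\mathbb C^J$. The *lift* of $\mathbf M$ is the slice map on $\mathbb C^R\otimes\mathbb C^L$ obtained by applying $\mathbf M\otimes\mathrm{id}$, followed by the linear map

$$\mathbf b\mathbf c^{\mathsf T}\otimes\mathbf d\ \longmapsto\ \begin{bmatrix}\mathbf b(\mathbf c\boxtimes\mathbf d)^{\mathsf T}\\ (\mathbf c\boxtimes\mathbf N_1(\mathbf b)\mathbf d)^{\mathsf T}\\ \vdots\\ (\mathbf c\boxtimes\mathbf N_w(\mathbf b)\mathbf d)^{\mathsf T}\end{bmatrix}.\tag{5}$$

This is well defined because the right side is trilinear. For nonzero $\mathbf b,\mathbf c,\mathbf d$, it has rank one exactly when $\mathbf d$ is a common eigenvector of the $\mathbf N_t(\mathbf b)$.

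Suppose that $w$ is a power of two and that $\mathbf O(\mathbf b)$ is a $w\times w$ matrix, linear in $\mathbf b$. The *lift by $\mathbf O$* is the case $L=2w$ and

$$\mathbf N_t(\mathbf b)=\begin{bmatrix}\mathbf 0&\mathbf O(\mathbf b)\mathbf h_t\mathbf h_t^{\mathsf T}\\ \mathbf h_t\mathbf h_t^{\mathsf T}\mathbf O(\mathbf b)^{\mathsf T}&\mathbf 0\end{bmatrix}.\tag{6}$$

We use two such lifts. The first uses $\mathbf O_1(\mathbf b)=\operatorname{diag}(\tilde{\mathbf b})$, where $\tilde{\mathbf b}$ is $\mathbf b\in\mathbb C^{S\sqcup\mathbb F}$ padded to the next power of two by repeating its first entry.

The second lift is applied after transposing all slices, so $\mathbf O_2$ is a linear function of $\mathbf b\boxtimes\mathbf d$, where $\mathbf d=(\mathbf d',\mathbf d'')$. Fix $g^\star\in G$ with nonzero head. For each $x\in\mathbb F$, choose $s_x,s'_x\in S$ with $s_x+s'_x=g^\star+g_x$; they exist by Lemma 4.1(c). Consider the coordinates

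$$\xi_x=b_{s_x}d'_x,\qquad\eta_x=b_{s'_x}d''_x$$

of $\mathbf b\boxtimes\mathbf d$. For each equation (3), form the quaternion $\mathbf u$ with components

$$u_j=3\xi_{x_j}+4\theta_j\eta_{x_j},\qquad j=1,\dots,4.\tag{7}$$

Its $4\times4$ matrix of left multiplication satisfies $\boldsymbol\Omega(\mathbf u)^{\mathsf T}\boldsymbol\Omega(\mathbf u)=(\sum_ju_j^2)\mathbf I$. Let $\mathbf O_2$ be block diagonal, with one block $\boldsymbol\Omega(\mathbf u)$ per equation. Append one or more diagonal entries $10\xi_0$ to reach the next power of two.

> **input:** a circuit $\Phi$
> **output:** an integer tensor $\mathcal T_\Phi$
>
> 1. Form the equations (3) and the slice map $\mathbf M_0$.
> 2. Lift $\mathbf M_0$ by $\mathbf O_1$ and transpose all slices, obtaining $\mathbf M_1$.
> 3. Lift $\mathbf M_1$ by $\mathbf O_2$, obtaining the slice map of $\mathcal T_\Phi$.
>
> **Algorithm 1:** From circuits to tensors

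**Remark 1.** *Since $|G|=q^6$, all dimensions and coefficients are polynomial in $q$. Algorithm 1 runs in deterministic polynomial time.*

**Remark 2.** *The first lift removes nothing. It supplies coordinates whose products $\xi_x\eta_x$ reveal the signs $z_x$, so that the second lift can test (3).*

## 4. Complexity study

We begin with the additive structure of $S$, and then follow the set $\mathcal Z$ through Algorithm 1. The telescoping argument below is in the spirit of linearity testing [21].

**Lemma 4.1.**

*(a) Distinct two-element subsets $\{x,x'\}$ of $\mathbb F$ have distinct sums $g_x+g_{x'}$.*

*(b) Every element of $G$ is uniquely of the form $s+g_x$ with $s\in S$ and $x\in\mathbb F$.*

*(c) $S+S=G\setminus D$.*

*(d) If $\mathbf b\in\{\pm1\}^S$ and $b_sb_{s'}$ depends only on $s+s'$, then $\mathbf b=\pm\chi|_S$ for a character $\chi$ of $G$.*

*Proof.* For $y\ne0$ we have

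$$g_x+g_{x+y}=\big(0,(y,\,y^3+yx^2+y^2x)\big).$$

This sum determines $y$, and it determines $x$ modulo $\{0,y\}$. This proves (a). The same formula shows that, regarding $D$ as a subset of $\mathbb F^2$,

$$\bigcup_{y\in\mathbb F}U_y=\mathbb F^2\setminus D.\tag{8}$$

In particular, the $q$ points $(x,x^3)$ lie in distinct cosets of each $U_y$, and so represent all its cosets. Every $S_v$ is a coset of some $U_y$, which gives (b).

We next establish a triangle property: if $g=(v,h)$ and $g'=(v',h')$ have $\mathbb F$-linearly independent heads, then $s,s+g,s+g'\in S$ for some $s$. The polar form of $Q$ is nondegenerate, so

$$Q(f+v)=Q(f)+h_1,\qquad Q(f+v')=Q(f)+h'_1$$

are independent affine equations in $f\in\mathbb F^4$. They have $q^2>3q$ solutions. For one of these, none of $f,f+v,f+v'$ lies on the line $\mathbb F\times\{0\}^3$. Then $s=(f,(Q(f),0))$ works.

It follows that $S+S$ contains the set $G^*$ of all elements with nonzero head. By (8), its elements with zero head are exactly those outside $D$. This proves (c).

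For (d), write $b_sb_{s'}=\varphi(s+s')$. The triangle property gives $\varphi(g+g')=\varphi(g)\varphi(g')$ whenever the heads are independent. Let $e_1,\dots,e_k\in G^*$ sum to zero, with $k<q^3$. Choose $p_0\in G$ and put $p_i=p_0+e_1+\dots+e_i$. We can make the heads of $p_{i-1}$ and $e_i$ independent for every $i$, since this excludes at most $kq<q^4$ heads for $p_0$. Then $\varphi(p_i)=\varphi(p_{i-1})\varphi(e_i)$ and $p_k=p_0$, so $\prod_i\varphi(e_i)=1$.

Choose an $\mathbb F_2$-basis of $G$ inside $G^*$, and let $\chi$ be the character that agrees with $\varphi$ on it. The basis has $6\log_2q<q^3-1$ elements, so the product identity gives $\varphi=\chi$ on all of $G^*$. Thus $b_s\chi(s)=b_{s'}\chi(s')$ whenever $s$ and $s'$ have different heads. Hence $b_s\chi(s)$ is constant. ∎

In what follows, the exponents in $q^{O(1)}$ are absolute constants.

**Definition 4.2.** *A slice map $\mathbf M$, depending on $\Phi$, is rigid with points $(\mathbf a_i,\mathbf b_i,\mathbf c_i)$ if the following hold.*

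1. *Its coefficients are integers, its dimensions and coefficients are bounded by $q^{O(1)}$, and every coordinate of $\mathbf a$ is an entry of $\mathbf M(\mathbf a)$.*
2. *The points form a finite, possibly empty, list of triples of nonzero integer vectors of norm at most $q^{O(1)}$, with $\mathbf M(\mathbf a_i)=\mathbf b_i\mathbf c_i^{\mathsf T}$. No two $\mathbf b_i$ are collinear, and no two $\mathbf c_i$ are collinear.*
3. *For every complex $\mathbf a$, the distance from $\mathbf a$ to $\{\mathbf 0\}\cup\bigcup_i\mathbb C\mathbf a_i$ is at most $q^{O(1)}\operatorname{dist}(\mathbf M(\mathbf a),\mathcal N)$.*

For a rigid map, $\mathcal Z=\{\mathbf 0\}\cup\bigcup_i\mathbb C\mathbf a_i$.

To verify condition 3, it suffices to consider unit vectors with $\varepsilon:=\operatorname{dist}(\mathbf M(\mathbf a),\mathcal N)\le q^{-C}$, where $C$ is a large constant. Otherwise the distance to $\mathbf 0$ already satisfies the bound. We write $\approx$ for equality up to an error $q^{O(1)}\varepsilon$, with an exponent independent of $C$. All $2\times2$ minors of $\mathbf M(\mathbf a)$ are then $\approx0$. For $C$ large enough, an integer that is $\approx0$ is zero.

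**Lemma 4.3.** *The map $\mathbf M_0$ is rigid. Its points are $(\mathbf a(\chi,\mathbf z),\mathbf b,\mathbf b)$, where $\chi$ ranges over the characters of $G$, $\mathbf z$ ranges over $\{\pm1\}^{\mathbb F}$, and*

$$b_s=\chi(s),\qquad b_x=\chi(g_x)z_x.\tag{9}$$

*For each pair $\pm\mathbf z$, the $2|G|$ vectors $\mathbf a(\chi,\pm\mathbf z)$ form an orthogonal basis.*

*Proof.* Define $\mathbf a(\chi,\mathbf z)$ by

$$a^0_g=\chi(g)\ \ (g\notin D),\qquad a^0_{g_x+g_{x'}}=\chi(g_x+g_{x'})z_xz_{x'},\qquad a^1_{s+g_x}=\chi(s+g_x)z_x.\tag{10}$$

By Lemma 4.1(a)–(c), this is well defined and $\mathbf M_0(\mathbf a(\chi,\mathbf z))=\mathbf b\mathbf b^{\mathsf T}$. The same statements show that every coordinate occurs in (4).

If two vectors (9) are collinear, their characters agree on $S+S$, which generates $G$. The two vectors then agree on $S$, hence everywhere, and their parameters $\mathbf z$ coincide.

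By (10), we have $\mathbf a(\chi,\pm\mathbf z)=(\chi\ast\boldsymbol\sigma^0,\pm\chi\ast\boldsymbol\sigma^1)$, where the sign vectors $\boldsymbol\sigma^0,\boldsymbol\sigma^1$ depend only on $\mathbf z$. The last assertion follows from the orthogonality of characters.

It remains to check condition 3. The principal $2\times2$ minors give $\alpha^2\approx(a^0_0)^2$ for every coordinate $\alpha$ of $\mathbf a$. Since $\|\mathbf a\|=1$, we get $|a^0_0|\ge q^{-O(1)}$. Hence $\mathbf a\approx a^0_0\bar{\mathbf a}$ for a sign vector $\bar{\mathbf a}$ with $\bar a^0_0=1$. The $2\times2$ minors of $\mathbf M_0(\bar{\mathbf a})$ are integers and are $\approx0$, so they vanish. Thus $\mathbf M_0(\bar{\mathbf a})=\mathbf b\mathbf b^{\mathsf T}$ for a sign vector $\mathbf b$. By Lemma 4.1(d), one of $\pm\mathbf b$ has the form (9), and so $\bar{\mathbf a}=\mathbf a(\chi,\mathbf z)$. ∎

**Lemma 4.4.** *Let $\mathbf M$ be rigid with a nonempty list of points $(\mathbf a_i,\mathbf b_i,\mathbf c_i)$. Let $\mathbf O$ have integer coefficients, with size and coefficients bounded by $q^{O(1)}$. Suppose that each $\mathbf O(\mathbf b_i)^{\mathsf T}\mathbf O(\mathbf b_i)$ is diagonal and invertible. Call $i$ accepted if this matrix is scalar, and suppose that it then equals $\mu^2\mathbf I$ for a positive integer $\mu$.*

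*Then the lift $\mathbf M'$ of $\mathbf M$ by $\mathbf O$ is rigid. Its points are*

$$\big(\mathbf a_i\boxtimes\mathbf d,\ (\mathbf b_i,\sigma\mu w\mathbf e_t),\ \mathbf c_i\boxtimes\mathbf d\big),\qquad\mathbf d=(\mathbf O(\mathbf b_i)\mathbf h_t,\ \sigma\mu\mathbf h_t),$$

*where $i$ is accepted, $1\le t\le w$, $\sigma=\pm1$, and $\mathbf e_t$ is the $t$-th coordinate vector. For each accepted $i$, the $2w$ vectors $\mathbf d$ are mutually orthogonal.*

*Proof.* Let $i$ be accepted. By (6), $\mathbf N_t(\mathbf b_i)\mathbf d=\sigma\mu w\,\mathbf d$ and $\mathbf N_{t'}(\mathbf b_i)\mathbf d=\mathbf 0$ for $t'\ne t$. So (5) gives the stated factorization. The vectors $\mathbf d$ with labels $(t,\sigma)$ and $(t',\sigma')$ have scalar product $\mu^2(1+\sigma\sigma')\mathbf h_t^{\mathsf T}\mathbf h_{t'}$, which vanishes for distinct labels. This proves orthogonality and condition 2.

Write $\mathbf a=\sum_l\mathbf a^{(l)}\boxtimes\mathbf e_l$. Up to the order of the columns, the first $J$ rows of $\mathbf M'(\mathbf a)$ consist of the matrices $\mathbf M(\mathbf a^{(l)})$ side by side. Condition 1 follows. We prove condition 3 in three steps.

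*Step 1: $\mathbf a$ is close to a product.* Rigidity of $\mathbf M$ gives $\mathbf a^{(l)}\approx d_l\mathbf a_{i(l)}$ for some scalars $d_l$. Choose $l_0$ maximizing $|d_l|$ and put $i=i(l_0)$. Then $|d_{l_0}|\ge q^{-O(1)}$.

Suppose that $i(l)\ne i$. Since $\mathbf b_{i(l)}$ and $\mathbf b_i$ are not collinear, some minor using one column of $\mathbf M(\mathbf a^{(l_0)})$ and one of $\mathbf M(\mathbf a^{(l)})$ is $\approx d_{l_0}d_l$ times a nonzero integer. Hence $d_l\approx0$.

Therefore $\mathbf a\approx\nu\,\mathbf a_i\boxtimes\mathbf d$, with $\|\mathbf d\|=1$ and $\nu\ge q^{-O(1)}$. In particular, the $2\times2$ minors of $\mathbf M'(\mathbf a_i\boxtimes\mathbf d)$ are $\approx0$.

*Step 2: $\mathbf d$ is close to an eigenvector.* Write $\mathbf O$ and $\mathbf N_t$ for their values at $\mathbf b_i$. In (5), take the minors between a nonzero row of the top block and the row containing $\mathbf N_t$. They show that the minors of $[\mathbf d,\mathbf N_t\mathbf d]$ are $\approx0$. Thus $\mathbf N_t\mathbf d\approx\lambda_t\mathbf d$ for every $t$, with $\lambda_t=\mathbf d^{\mathsf H}\mathbf N_t\mathbf d$.

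The diagonal entries of $\mathbf O^{\mathsf T}\mathbf O$ are positive integers, so all singular values of $\mathbf O$ are at least 1. With $\mathbf d=(\mathbf d',\mathbf d'')$, it follows that

$$\sum_t\|\mathbf N_t\mathbf d\|^2=\sum_t\Big(\|\mathbf O\mathbf h_t\|^2|\mathbf h_t^{\mathsf T}\mathbf d''|^2+w|\mathbf h_t^{\mathsf T}\mathbf O^{\mathsf T}\mathbf d'|^2\Big)\ge w^2.$$

So $|\lambda_t|\ge1/2$ for some $t$, which we now fix. Put $\mu_t=\|\mathbf O\mathbf h_t\|/\sqrt w\ge1$. The real symmetric matrix $\mathbf N_t$ has rank two. Its nonzero eigenvalues are $\pm\mu_tw$, with eigenvectors $\mathbf d_\pm=(\mathbf O\mathbf h_t,\pm\mu_t\mathbf h_t)$. The number $\lambda_t$ is at distance at least $1/2$ from $0$ and from one of $\pm\mu_tw$. Hence $\mathbf d$ is $\approx$ a multiple of $\mathbf d_\sigma$ for some sign $\sigma$.

*Step 3: $i$ is accepted.* For $t'\ne t$,

$$\mathbf N_{t'}\mathbf d_\sigma=\big(\mathbf 0,\ (\mathbf h_{t'}^{\mathsf T}\mathbf O^{\mathsf T}\mathbf O\mathbf h_t)\,\mathbf h_{t'}\big).$$

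This vector is orthogonal to $\mathbf d_\sigma$, and by Step 2 it is $\approx\lambda_{t'}\mathbf d_\sigma$. It is therefore $\approx\mathbf 0$, so the integer $\mathbf h_{t'}^{\mathsf T}\mathbf O^{\mathsf T}\mathbf O\mathbf h_t$ vanishes. Consequently $\mathbf h_t$ is an eigenvector of the diagonal matrix $\mathbf O^{\mathsf T}\mathbf O$. As $\mathbf h_t$ has no zero entry, this matrix is scalar. Thus $i$ is accepted, $\mu_t=\mu$, and $\mathbf a$ is $\approx$ a multiple of one of the listed vectors. ∎

**Theorem 4.5.** *There is an absolute constant $\kappa$ such that, for every circuit $\Phi$, the tensor $\mathcal T_\Phi\in\mathbb Z^{R\times J\times K}$ has the following properties.*

*(i) It is $\kappa$-conditioned.*

*(ii) Each satisfying assignment of $\Phi$ determines, in polynomial time, an orthogonal basis of $\mathbb R^R$. Different assignments give disjoint sets of $R$ complex lines, and $\mathcal Z$ is the union of $\{\mathbf 0\}$ and these lines.*

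*(iii) From any nonzero $\mathbf a\in\mathbb Q(\mathrm i)^R$ with $\operatorname{dist}(\mathbf a,\mathcal Z)\le R^{-\kappa}\|\mathbf a\|$, a satisfying assignment can be computed in polynomial time.*

*Proof.* At every point of $\mathbf M_0$ we have $\mathbf O_1^{\mathsf T}\mathbf O_1=\mathbf I$. By Lemmas 4.3 and 4.4, the first lift is rigid and accepts all points, with $\mathbf d=(\tilde{\mathbf b}\ast\mathbf h_t,\sigma\mathbf h_t)$. Transposition preserves rigidity, and the left factors of $\mathbf M_1$ are the sign vectors $\mathbf b\boxtimes\mathbf d$. At these vectors, (9) gives

$$\xi_x\eta_x=\sigma\,b_{s_x}b_{s'_x}b_x=\sigma\chi(g^\star)z_x.$$

The quaternion (7) therefore satisfies

$$\sum_ju_j^2=100+24\,\sigma\chi(g^\star)\sum_j\theta_jz_{x_j}\ge4.$$

So $\mathbf O_2^{\mathsf T}\mathbf O_2$ is diagonal and invertible, and its last diagonal entry is 100. It is scalar exactly when $\mathbf z$ solves all the equations (3).

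By Lemma 4.4, with $\mu=10$, the slice map of $\mathcal T_\Phi$ is rigid. Its lines are spanned by the vectors

$$\mathbf a(\chi,\mathbf z)\boxtimes\mathbf d_1\boxtimes\mathbf d_2,\tag{11}$$

where $\mathbf z$ solves (3) and $\mathbf d_1,\mathbf d_2$ come from the two lifts.

Fix a pair of solutions $\pm\mathbf z$. The first factor in (11) runs through an orthogonal basis. For each first factor, so does $\mathbf d_1$, and for each choice of both, so does $\mathbf d_2$. The products thus form an orthogonal basis, which proves (ii). Since $R\ge q$, rigidity gives (i) for all sufficiently large $\kappa$.

For (iii), the last coordinates of $\mathbf d_1$ and $\mathbf d_2$ are $\pm1$ and $\pm10$. The corresponding subvector of (11) is $\pm10\,\mathbf a(\chi,\mathbf z)$, while (11) has norm at most $q^{O(1)}$. Take this subvector of $\mathbf a$, divide it by its $a^0_0$-coordinate, and round to signs. For $\kappa$ large enough, the result is $\mathbf a(\chi,\mathbf z)$ for a solution $\mathbf z$. For a fixed $s\in S$, formula (10) gives

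$$a^1_{s+g_x}\,a^0_{g^\star+g_x}=\chi(s+g^\star)z_x\qquad(x\in\mathbb F).$$

This determines $\pm\mathbf z$, and hence the assignment. ∎

### 4.1. Hardness under the uniqueness condition

We use the isolation theorem of Valiant and Vazirani [22]. It gives a randomized polynomial-time map from circuits $\Psi$ to circuits $\Phi$ with two properties. Every satisfying assignment of $\Phi$ satisfies $\Psi$. If $\Psi$ is satisfiable, then with inverse polynomial probability $\Phi$ has exactly one satisfying assignment.

**Theorem 4.6.** *Let $\kappa$ be as in Theorem 4.5. Consider the $\kappa$-conditioned tensors $\mathcal T\in\mathbb Z^{R\times J\times K}$ of rank $R$ whose CP decomposition is real, column-wise orthogonal and essentially unique over $\mathbb C$. Unless NP = RP, no randomized polynomial-time algorithm performs either of the following tasks, with at least inverse polynomial probability, on every such tensor:*

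*(a) find $\mathbf a\ne\mathbf 0$ with $\operatorname{dist}(\mathbf M(\mathbf a),\mathcal N)\le R^{-2\kappa}\|\mathbf a\|$;*

*(b) find $R$ rank-1 tensors, orthogonal or not, whose sum is within $R^{-2\kappa}$ of $\mathcal T$.*

*Outputs are taken to have rational real and imaginary parts.*

*Proof.* Given $\Psi$, apply the isolation theorem and construct $\mathcal T_\Phi$. If $\Phi$ has exactly one satisfying assignment, then $\mathcal T_\Phi$ belongs to the stated class, by Theorem 4.5, (F1) and (F2). By (2), a solution of (a) satisfies $\operatorname{dist}(\mathbf a,\mathcal Z)\le R^{-\kappa}\|\mathbf a\|$, so Theorem 4.5(iii) recovers the assignment.

We run the supposed algorithm for its polynomial time bound and accept only if the recovered assignment satisfies $\Psi$. Polynomially many repetitions give an RP algorithm for satisfiability.

A solution of (b) yields one of (a). Let $\widehat{\mathbf M}$ be the slice map of the approximation. Then $\|\widehat{\mathbf M}(\mathbf a)-\mathbf M(\mathbf a)\|\le R^{-2\kappa}\|\mathbf a\|$ for all $\mathbf a$, so $\widehat{\mathbf M}$ is injective by (2). Its factor $\widehat{\mathbf A}$ is therefore invertible. For any column $\mathbf a$ of $\widehat{\mathbf A}^{-\mathsf T}$ we have $\widehat{\mathbf M}(\mathbf a)\in\mathcal N$, and this $\mathbf a$ solves (a). ∎

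On these tensors, every nonzero point of $\mathcal M\cap\mathcal N$ gives a correct term and is non-tangential, as the local analysis of CAPD requires. Nevertheless, unless NP = RP, no initialization or restart rule makes CAPD find such a point on all of them in polynomial time.

**Corollary 4.7.** *Given a rational column-wise orthogonal decomposition of a tensor with independent slices, deciding whether it is essentially unique is coNP-hard. This holds over $\mathbb R$ and over $\mathbb C$, whether uniqueness is meant among all CP decompositions or only among the column-wise orthogonal ones.*

*Proof.* Given $\Psi$, let $\Phi(y_0,\mathbf y)$ accept if either $y_0=1$ and $\Psi(\mathbf y)=1$, or $(y_0,\mathbf y)=\mathbf 0$. Compute the decomposition of $\mathcal T_\Phi$ attached to the zero assignment. If $\Psi$ is unsatisfiable, it is the only CP decomposition, by (F2). Otherwise, Theorem 4.5(ii) and (F1) give a second real column-wise orthogonal decomposition. ∎

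### 4.2. Hardness without the uniqueness condition

A matrix of size $KJ\times KJ$ is *separable over $\mathbb K$* if it is a sum of matrices $(\mathbf c\boxtimes\mathbf b)(\mathbf c\boxtimes\mathbf b)^{\mathsf H}$ with $\mathbf b\in\mathbb K^J$ and $\mathbf c\in\mathbb K^K$.

**Theorem 4.8.** *For $\mathbb K=\mathbb R$ and for $\mathbb K=\mathbb C$, both of the following problems are $\exists\mathbb R$-complete under polynomial-time many-one reductions:*

*(a) deciding whether a rational tensor with independent slices has a column-wise orthogonal decomposition over $\mathbb K$;*

*(b) deciding whether a rational positive semidefinite matrix is separable over $\mathbb K$.*

*Proof.* Both problems are expressed by real polynomial systems of polynomial size. For (b), Carathéodory's theorem bounds the number of terms by $(JK)^2$.

For hardness, we use the following result of Schaefer [23]. It is $\exists\mathbb R$-complete to decide whether the vertices of a graph can be placed in the plane, coincidences allowed, so that all edges have length one.

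Add isolated edges until the number $n$ of edges is a power of two. Orient the edges, and let $\mathbf F$ be the signed incidence matrix of a cycle basis. The graph is realizable exactly when $\mathbf F\mathbf x=\mathbf 0$ for some $\mathbf x\in\mathbb C^n$ with all $|x_j|=1$.

For $\mathbf b=(\mathbf u,\mathbf p)\in\mathbb C^n\times\mathbb C^n\cong\mathbb R^{4n}$, consider the real homogeneous quadratic system

$$n|p_j|^2=\|\mathbf u\|^2,\qquad u_t\,\mathbf F(\mathbf h_t\ast\mathbf p)=\mathbf 0\qquad(1\le j,t\le n).\tag{12}$$

A nonzero solution has some $u_t\ne0$, and then $\mathbf h_t\ast\mathbf p/|p_1|$ is a realization. Conversely, a realization $\mathbf x$ gives the $4n$ solutions

$$\zeta\,(\sqrt n\,\mathbf e_t,\ \pm\mathbf h_t\ast\mathbf x),\qquad\zeta\in\{1,\mathrm i\},\quad1\le t\le n,$$

which form an orthogonal basis of $\mathbb R^{4n}$.

Write (12) as $\mathbf E(\mathbf b)\mathbf b=\mathbf 0$, where $\mathbf E(\mathbf b)$ is an $m\times4n$ matrix, linear in $\mathbf b$ with integer coefficients. On vectors $\mathbf d=(\tau,\mathbf v,\mathbf y)\in\mathbb R\times\mathbb R^{4n}\times\mathbb R^m$, define the symmetric operators

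$$\mathbf N_1(\mathbf b)\mathbf d=(\mathbf b^{\mathsf T}\mathbf v,\ \tau\mathbf b,\ \mathbf 0),\qquad\mathbf N_2(\mathbf b)\mathbf d=(0,\ \mathbf E(\mathbf b)^{\mathsf T}\mathbf y,\ \mathbf E(\mathbf b)\mathbf v).$$

Let $\mathcal T$ be the lift (5) of the one-column slice map $\mathbf M(\mathbf b)=\mathbf b$. Its slices are independent. The nonzero real points of its set $\mathcal Z$ are the products $\mathbf b\boxtimes\mathbf d$ in which $\mathbf b\neq\mathbf 0$ and $\mathbf d$ is a common eigenvector of $\mathbf N_1(\mathbf b)$ and $\mathbf N_2(\mathbf b)$.

Suppose that the graph is realizable. For each $\mathbf b$ in the above basis, $\mathbf N_1\mathbf N_2=\mathbf N_2\mathbf N_1=\mathbf 0$, so these operators have a common orthogonal eigenbasis. By (F1), $\mathcal T$ has a real column-wise orthogonal decomposition.

Suppose that it is not realizable. Let $\mathbf b\ne\mathbf 0$, and let $\mathbf d$ be a common eigenvector with eigenvalues $\lambda_1,\lambda_2$. If $\tau\ne0$, then $\tau\mathbf b=\lambda_1\mathbf v$ makes $\mathbf v$ a nonzero multiple of $\mathbf b$. Also $\lambda_2\tau=0$, so $\lambda_2=0$ and $\mathbf E(\mathbf b)\mathbf v=\mathbf 0$. Then $\mathbf b$ solves (12), a contradiction. Hence $\tau=0$ at every real point of $\mathcal Z$, and the slice space is not spanned by its real rank-1 matrices.

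Now put $\boldsymbol\rho=\sum_i\operatorname{vec}(\mathbf T_i)\operatorname{vec}(\mathbf T_i)^{\mathsf H}$, whose range is the slice space. A decomposition over $\mathbb K$ with semi-unitary $\mathbf A$ gives $\boldsymbol\rho=(\mathbf C\odot\mathbf B)(\mathbf C\odot\mathbf B)^{\mathsf H}$, which is separable over $\mathbb K$. If $\boldsymbol\rho$ is separable over $\mathbb R$, its range is spanned by real product vectors. Both real problems are therefore equivalent to realizability.

For the complex field we use a known symmetrization; see, e.g., [24]. A matrix that is separable over $\mathbb R$ is invariant under transposition of either Kronecker factor. If $\boldsymbol\rho$ fails this test, the graph is not realizable, and we output the fixed negative instance given by the single slice $\mathbf I_2$. If it passes, averaging over the two transpositions turns any expression $\boldsymbol\rho=\sum_r\mathbf c_r\mathbf c_r^{\mathsf H}\boxtimes\mathbf b_r\mathbf b_r^{\mathsf H}$ into

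$$\boldsymbol\rho=\sum_r\operatorname{Re}(\mathbf c_r\mathbf c_r^{\mathsf H})\boxtimes\operatorname{Re}(\mathbf b_r\mathbf b_r^{\mathsf H}).$$

The factors are real and positive semidefinite. So complex separability implies real separability, and both complex problems are again equivalent to realizability. ∎

## 5. A tangential example

Proposition 4.11 of [4] asserts that essential uniqueness implies non-tangentiality. The following example shows that this can fail, which is why we proved the error bound (2) separately.

Let $\mathcal T$ be the $5\times3\times3$ tensor with slices

$$\mathbf e_1\mathbf e_1^{\mathsf T},\quad\mathbf e_2\mathbf e_2^{\mathsf T},\quad\mathbf e_3\mathbf e_3^{\mathsf T},\quad\mathbf 1\mathbf 1^{\mathsf T},\quad\mathbf b\mathbf c^{\mathsf T},\qquad\mathbf b=(1,2,3)^{\mathsf T},\ \mathbf c=(2,3,4)^{\mathsf T}.$$

It is column-wise orthogonal, with $\mathbf A=\mathbf I_5$. A matrix in $\mathcal M$ has an arbitrary diagonal and off-diagonal entries $m_{ij}=\alpha+\beta b_ic_j$. If it has rank one, then

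$$0=m_{12}m_{23}m_{31}-m_{21}m_{32}m_{13}=2\alpha\beta^2.$$

If $\alpha=\beta=0$, it is a multiple of one of the first three slices. If exactly one of $\alpha,\beta$ is nonzero, the relations $m_{ii}=m_{ij}m_{ki}/m_{kj}$, for distinct $i,j,k$, make it a multiple of one of the last two. By (F2), the decomposition is essentially unique.

However, let $\mathbf u=(0,4,6)^{\mathsf T}$ and $\mathbf v=(0,3,4)^{\mathsf T}$. The matrix $\mathbf u\mathbf 1^{\mathsf T}+\mathbf 1\mathbf v^{\mathsf T}$ has the same off-diagonal entries as $\mathbf b\mathbf c^{\mathsf T}$, so it lies in $\mathcal M$. It is tangent to $\mathcal N$ at $\mathbf 1\mathbf 1^{\mathsf T}$ and is not a multiple of $\mathbf 1\mathbf 1^{\mathsf T}$. The intersection is therefore tangential at that point.

## 6. Conclusion

With two semi-unitary factors, a unique CP decomposition reduces to an eigenvalue problem. With one, we have shown that even a single term cannot be found in worst-case polynomial time unless NP = RP, although the tensor is polynomially conditioned and deflation is exact. We have also shown that testing uniqueness is coNP-hard and that testing existence is $\exists\mathbb R$-complete. These results concern exact or inverse polynomial accuracy on specially constructed tensors. They leave open the complexity of fitting the model to a fixed relative error, and they do not exclude global guarantees for generic or random factors.
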